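# A direct proof of M-stationarity for nonsmooth optimization problems with vanishing constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mokhtavayi, Heydari and Kanzi state that a minimizer of a problem with vanishing constraints and locally Lipschitz data is M-stationary under the constraint qualification NNAMCQ. We give a short proof that starts from the definition of the Mordukhovich subdifferential and uses no sum rule, chain rule, normal cone or coderivative. The same construction gives M-stationarity under calmness. The multiplier of each constraint $H_i\ge0$ must be placed inside the subdifferential, both in NNAMCQ and in the conclusion; two examples show that the theorem is otherwise false. The printed statement is recovered whenever the sign rule used in the original proof holds, in particular when each $H_i$ is convex or continuously differentiable.

**Keywords.** M-stationarity, Vanishing constraints, Mordukhovich subdifferential, Quadratic penalty.

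**2010 Mathematics Subject Classification.** 90C30, 90C46, 49J52.

## 1. Introduction

Mathematical programs with vanishing constraints (MPVCs) were introduced by Achtziger and Kanzow [1], and their M-stationary points were studied for smooth data by Hoheisel and Kanzow [7]. Mokhtavayi, Heydari and Kanzi [10] considered the problem

$$
\begin{array}{llll}
(P)&\min & f(x)&\\
& s.t. & H_i(x)\ge 0, & i\in I:=\{1,\dots,m\},\\
& & G_i(x)H_i(x)\le 0, & i\in I,
\end{array}
$$

with locally Lipschitz functions $f,G_i,H_i:\mathbb R^n\to\mathbb R$. Their main result [10, Theorem 6] says that a minimizer is M-stationary if the no nonzero abnormal multiplier constraint qualification (NNAMCQ) holds there. Its proof combines a calmness criterion and a normal cone estimate from [6], coderivative scalarization, the subdifferential sum rule, and a normal cone formula from [7]. For smooth data, Khare and Nath [8, Theorem 3.4] derive the result from that formula and Mordukhovich's multiplier rule.

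Our aim is a proof that needs none of these tools. We impose $H_i=0$ at each index where both $G_i$ and $H_i$ vanish, which leaves at most one ordinary constraint per index. We then minimize a quadratic penalty in which each constraint has its own copy of the variable. The required subgradients can be read off at the minimizer.

Both devices have predecessors. For smooth MPVCs, Benko and Gfrerer [2, Sections 2 and 3] observed that this single branch yields M-stationarity. Harder [5, Section 5] used it for a very short proof under Guignard-type conditions, and his is the closest earlier argument. It requires differentiable data, and reaching NNAMCQ from it requires a further proof that NNAMCQ implies such a condition. The penalty method is McShane's [9]; see [13] for Lipschitz programs and [8] for smooth MPVCs. Copying the variable is the usual device for proving fuzzy sum rules [3, Chapter 3]. What we add is their combination into one self-contained argument for Lipschitz data, covering both NNAMCQ and calmness.

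The statement in [10] needs a correction. Its proof uses the rule $\partial(-\varphi)\subseteq-\partial\varphi$, which fails for $\varphi(x)=-|x|$ at $0$, and the printed theorem is false for general Lipschitz data. We prove it with $\partial(-\mu H_i)$ in place of $-\mu\,\partial H_i$, under no additional assumption. Whenever that rule is valid for the $H_i$, the printed theorem follows.

Section 2 fixes the notation. Section 3 proves the necessary conditions and gives the counterexamples. Section 4 checks that the correction does not affect the sufficient condition of [10].

## 2. Notations and preliminaries

Let $\varphi:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Its Fréchet subdifferential at $z$ is

$$
\partial_*\varphi(z):=\Big\{\xi\in\mathbb R^n\ \Big|\ \liminf_{x\to z}\frac{\varphi(x)-\varphi(z)-\langle\xi,x-z\rangle}{\|x-z\|}\ge0\Big\}.
$$

Its Mordukhovich subdifferential $\partial\varphi(z)$ consists of all limits of sequences $\xi^k\in\partial_*\varphi(z^k)$ with $z^k\to z$. Three facts are immediate from these definitions.

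- **(a)** For $t>0$, $\partial_*(t\varphi)=t\,\partial_*\varphi$ and $\partial(t\varphi)=t\,\partial\varphi$.
- **(b)** If $\varphi$ is $L$-Lipschitz near $z$, then $\|\xi\|\le L$ for all $\xi\in\partial_*\varphi(z)$.
- **(c)** If $\psi$ is differentiable and $z$ is a local minimizer of $\varphi+\psi$, then $-\nabla\psi(z)\in\partial_*\varphi(z)$.

Theorems 1–3 use no other facts of nonsmooth analysis. Only for the comparison with [10], we recall that $\operatorname{conv}\partial\varphi(z)$ is Clarke's generalized gradient [12, Chapters 8 and 9], so that by [4, Proposition 2.3.1]

$$
\operatorname{conv}\partial(-\varphi)(z)=-\operatorname{conv}\partial\varphi(z).\tag{2.1}
$$

## 3. Necessary Condition

Let $S$ be the feasible set of $(P)$, and fix $\hat x\in S$. We partition $I$ into $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$, where the first subscript is the sign of $H_i(\hat x)$ and the second is the sign of $G_i(\hat x)$. Put $I_+:=I_{+0}\cup I_{+-}$ and $I_0:=I\setminus I_+$. For $\mu=(\mu^G,\mu^H)\in\mathbb R^{2m}$, write

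$$
\Sigma(\mu):=\sum_{i\in I}\big[\mu_i^G\,\partial G_i(\hat x)+\partial(-\mu_i^HH_i)(\hat x)\big].\tag{3.1}
$$

**Definition 1.** *The point $\hat x$ is M-stationary if $0\in\partial f(\hat x)+\Sigma(\mu)$ for some $\mu$ with*

$$
\begin{gathered}
\mu_i^G\ge0,\ \ i\in I_{00}\cup I_{+0};\qquad \mu_i^G=0,\ \ i\in I_{0+}\cup I_{0-}\cup I_{+-};\\
\mu_i^H\ge0,\ \ i\in I_{0-};\qquad \mu_i^H=0,\ \ i\in I_+;\qquad \mu_i^G\mu_i^H=0,\ \ i\in I_{00}.
\end{gathered}\tag{3.2}
$$

By the *printed form* of a definition or theorem we mean the one in [10], where the last term of (3.1) is $-\mu_i^H\partial H_i(\hat x)$. In both forms we repair a misprint in [10, (3.2)], whose last index set should be $I_{+-}$, as [10, (3.6)] shows.

Now let $\hat x$ be a local minimizer. Put $J:=I_0\cup I_{+0}$ and $E:=I_{00}\cup I_{0+}$, and for $i\in J$ define a constraint $c_i$ and its residual $r_i$ by

$$
c_i:=\begin{cases}-H_i,& i\in I_0,\\ G_i,& i\in I_{+0},\end{cases}
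\qquad
r_i:=\begin{cases}c_i,& i\in E,\\ \max\{c_i,0\},& i\in J\setminus E.\end{cases}
$$

Choose a closed ball $B$ centered at $\hat x$ such that $\hat x$ minimizes $f$ on $S\cap B$, the functions $f,c_i$ are $L$-Lipschitz on $B$, and on $B$ we have $H_i>0$ for $i\in I_+$ and $G_i<0$ for $i\in I_{0-}\cup I_{+-}$. With $r:=(r_i)_{i\in J}$, we have $r(\hat x)=0$ and

$$
x\in B,\quad r(x)=0\quad\Longrightarrow\quad x\in S.\tag{3.3}
$$

Indeed, at such an $x$ we have $H_i=0$ for $i\in E$, and $H_i\ge0\ge G_i$ for every other $i$.

The next theorem amounts to the known Lipschitz multiplier rule (cf. [11, Section 5.1]) for the constraints $r(x)=0$, read as equalities and inequalities in the $c_i$. We prove it in full.

**Theorem 1.** *If $\hat x$ is a local minimizer of $(P)$, then there are $\lambda_0\ge0$ and $\mu$ satisfying (3.2), not both zero, such that $\mu_i^G=0$ for all $i\in I_{00}$ and*

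$$
0\in\lambda_0\,\partial f(\hat x)+\Sigma(\mu).\tag{3.4}
$$

*Proof.* For $k\in\mathbb N$, let $\big(x^k,(z_i^k)_{i\in J}\big)$ minimize

$$
f(x)+\|x-\hat x\|^2+\frac k2\sum_{i\in J}\big(r_i(z_i)^2+\|x-z_i\|^2\big)
$$

over the compact set $B\times B^J$. Put $\lambda_i^k:=k\,r_i(z_i^k)$ and $v_i^k:=k(x^k-z_i^k)$. Comparison with the point $x=z_i=\hat x$ gives

$$
f(x^k)+\|x^k-\hat x\|^2+\frac k2\sum_{i\in J}\big(r_i(z_i^k)^2+\|x^k-z_i^k\|^2\big)\le f(\hat x).\tag{3.5}
$$

Since $f$ is bounded on $B$, we get $r_i(z_i^k)\to0$ and $x^k-z_i^k\to0$. Thus each cluster point $\bar x$ of $(x^k)$ lies in $S\cap B$ by (3.3), and satisfies $f(\bar x)+\|\bar x-\hat x\|^2\le f(\hat x)\le f(\bar x)$. Hence $x^k$ and all $z_i^k$ converge to $\hat x$, and they are interior to $B$ for large $k$.

Varying $x$ alone, we obtain from (c)

$$
u^k:=-2(x^k-\hat x)-\sum_{i\in J}v_i^k\ \in\ \partial_*f(x^k).\tag{3.6}
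$$

To vary $z_i$ alone, note that

$$
|r_i(z)|\le|r_i(z_i^k)+c_i(z)-c_i(z_i^k)|.
$$

This is an equality for $i\in E$, and otherwise follows from $r_i\ge c_i$. Squaring gives, for $z\in B$,

$$
\frac k2r_i(z)^2-\frac k2r_i(z_i^k)^2\le\lambda_i^k\big(c_i(z)-c_i(z_i^k)\big)+\frac{kL^2}2\|z-z_i^k\|^2 .
$$

Therefore $z_i^k$ also minimizes $\lambda_i^kc_i(z)+\frac{kL^2}{2}\|z-z_i^k\|^2+\frac k2\|x^k-z\|^2$ on $B$. By (c) and (b),

$$
v_i^k\in\partial_*(\lambda_i^kc_i)(z_i^k),\qquad \|v_i^k\|\le L|\lambda_i^k|,\qquad\|u^k\|\le L.\tag{3.7}
$$

Let $t_k:=1+\|\lambda^k\|$. Along a subsequence,

$$
1/t_k\to\lambda_0,\qquad \lambda^k/t_k\to\lambda,\qquad v_i^k/t_k\to v_i,\qquad u^k\to u\in\partial f(\hat x).
$$

Here $\lambda_0+\|\lambda\|=1$, and $\lambda_i\ge0$ for $i\in J\setminus E$. Dividing (3.6) by $t_k$ and passing to the limit gives $\lambda_0u+\sum_{i\in J} v_i=0$.

If $\lambda_i=0$, then $v_i=0$ by (3.7). Otherwise $\lambda_i/\lambda_i^k>0$ for large $k$, so by (a) the vectors $(\lambda_i/\lambda_i^k)v_i^k$ belong to $\partial_*(\lambda_ic_i)(z_i^k)$, and they converge to $v_i$. In both cases $v_i\in\partial(\lambda_ic_i)(\hat x)$.

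Set $\mu_i^H:=\lambda_i$ for $i\in I_0$ and $\mu_i^G:=\lambda_i$ for $i\in I_{+0}$, and let all other components be zero. Then (3.2) and (3.4) hold. □

Whenever $\lambda_0>0$, dividing (3.4) by $\lambda_0$ and using (a) shows that $\hat x$ is M-stationary. We give two independent conditions under which this happens.

For $y=(y^G,y^H)\in\mathbb R^{2m}$, let $\widehat S(y)$ be the feasible set obtained by replacing $G_i,H_i$ with $G_i+y_i^G,\ H_i+y_i^H$. The mapping $\widehat S$ is *calm* at $(0,\hat x)$ if there is $\kappa>0$ such that $\operatorname{dist}(x,S)\le\kappa\|y\|$ for all $(y,x)$ near $(0,\hat x)$ with $x\in\widehat S(y)$. The following is the corrected form of [10, Theorem 4]. Its proof uses the idea of Clarke's exact penalization [4, Proposition 2.4.3].

**Theorem 2.** *If $\hat x$ is a local minimizer of $(P)$ and $\widehat S$ is calm at $(0,\hat x)$, then $\hat x$ is M-stationary in the sense of Definition 1, with $\mu_i^G=0$ for all $i\in I_{00}$.*

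*Proof.* We show that the sequence $(\lambda^k)$ above is bounded, which gives $\lambda_0>0$. Take $y_i^H=r_i(x^k)$ for $i\in I_0$, $y_i^G=-r_i(x^k)$ for $i\in I_{+0}$, and all other components zero. As in (3.3), $x^k\in\widehat S(y)$. So for large $k$ there is $p^k\in S$ with $\|p^k-x^k\|\le\kappa\|r(x^k)\|\to0$, and then $p^k\in B$. By (3.7),

$$
|r_i(x^k)|\le|r_i(z_i^k)|+L\|x^k-z_i^k\|\le(1+L^2)|\lambda_i^k|/k .
$$

Together with (3.5), this yields

$$
\frac{\|\lambda^k\|^2}{2k}\le f(\hat x)-f(x^k)\le f(p^k)-f(x^k)\le\kappa L(1+L^2)\frac{\|\lambda^k\|}{k}.
$$

Hence $\|\lambda^k\|\le2\kappa L(1+L^2)$. □

We now turn to the main theorem of [10]. Its proof does not use Theorem 2.

**Definition 2.** *NNAMCQ holds at $\hat x$ if $\mu=0$ is the only vector satisfying (3.2) and $0\in\Sigma(\mu)$.*

**Theorem 3.** *If $\hat x$ is a local minimizer of $(P)$ at which NNAMCQ holds in the sense of Definition 2, then $\hat x$ is M-stationary in the sense of Definition 1, with $\mu_i^G=0$ for all $i\in I_{00}$.*

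*Proof.* If $\lambda_0=0$ in Theorem 1, then $\mu\ne0$ and $0\in\Sigma(\mu)$, contrary to NNAMCQ. Hence $\lambda_0>0$. □

The proof uses NNAMCQ only for vectors with $\mu_i^G=0$ on $I_{00}$, so this weaker hypothesis suffices.

**Corollary 1.** *Suppose that*

$$
\partial(-H_i)(\hat x)\subseteq-\partial H_i(\hat x),\qquad i\in I_0.\tag{3.8}
$$

*Then Theorems 2 and 3 hold in their printed form. Without (3.8), they hold in their printed form if each $\partial H_i(\hat x)$ is replaced by its convex hull.*

*Proof.* Let $A_i:=\partial H_i(\hat x)$ in the first case and $A_i:=\operatorname{conv}\partial H_i(\hat x)$ in the second. By (a), together with (3.8) or (2.1), $\partial(-tH_i)(\hat x)\subseteq-tA_i$ for all $t\in\mathbb R$ and $i\in I_0$. So the printed form only enlarges $\Sigma(\mu)$. This strengthens NNAMCQ and weakens the conclusion. □

Condition (3.8) is the rule [10, (2.2)], which is taken there to be always valid. By (2.1) it holds when the sets $\partial H_i(\hat x)$ are convex, for instance when each $H_i$ is convex or continuously differentiable.

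The next two examples show that both definitions need the correction. In each of them $n=2$, $m=1$, $f(x)=x_2$, $G_1\equiv-1$ and $\hat x=0$, so $I=I_{0-}$.

**Example 1.** Let $H_1(x)=x_2-|x_1|$. Then $\hat x$ is a global minimizer, and

$$
\partial H_1(0)=\{(1,1),(-1,1)\},\qquad\partial(-H_1)(0)=[-1,1]\times\{-1\}.
$$

NNAMCQ holds in both forms. The mapping $\widehat S$ is calm, since $x\in\widehat S(y)$ implies $x+(0,y_1^H)\in S$. But printed M-stationarity requires $(0,1)=\mu_1^H(\pm1,1)$, which is impossible. Thus [10, Theorems 4 and 6] are false as printed. Definition 1 is satisfied with $\mu_1^H=1$.

**Example 2.** Let $H_1(x)=-|x_1|-x_2^2$. Then $S=\{0\}$, and

$$
\partial H_1(0)=\{(1,0),(-1,0)\},\qquad\partial(-H_1)(0)=[-1,1]\times\{0\}.
$$

The printed NNAMCQ holds. However, $\nabla f=(0,1)$ and all these subgradients have second coordinate zero, so $\hat x$ is not M-stationary in either form. Thus correcting the conclusion alone is not enough.

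## 4. Sufficient Condition

For completeness, we verify that [10, Theorem 7] holds for both forms of M-stationarity. The argument is that of [10], written without the auxiliary index sets.

**Definition 3.** *A locally Lipschitz function $\varphi$ is $\partial$-quasiconvex at $\hat x$ if $\varphi(x)\le\varphi(\hat x)$ implies $\langle\xi,x-\hat x\rangle\le0$ for all $\xi\in\partial\varphi(\hat x)$. It is $\partial$-pseudoconvex at $\hat x$ if the same implication holds with both inequalities strict.*

**Theorem 4.** *Let $\hat x$ be M-stationary, in either form, with a multiplier $\mu$ such that $\mu_i^G=0$ and $\mu_i^H\ge0$ for all $i\in I_{00}$. Suppose that, at $\hat x$, $f$ is $\partial$-pseudoconvex and all the functions $\mu_i^GG_i$ and $-\mu_i^HH_i$ are $\partial$-quasiconvex. Then $\hat x$ is a local minimizer of $(P)$. If $\mu_i^G=0$ and $\mu_i^H\ge0$ for all $i\in I$, it is a global minimizer.*

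*Proof.* Let $\varphi$ range over the $2m$ functions $\mu_i^GG_i$ and $-\mu_i^HH_i$. Each vanishes at $\hat x$ and is nonpositive on all of $S$, with two possible exceptions.

- If $\mu_i^H<0$, then $i\in I_{0+}$. Near $\hat x$ we have $G_i>0$, which forces $H_i=0$ on $S$.
- If $\mu_i^G>0$, then $i\in I_{+0}$. Near $\hat x$ we have $H_i>0$, which forces $G_i\le0$ on $S$.

Thus every $\varphi$ satisfies $\varphi(x)\le\varphi(\hat x)$ for all $x\in S$ near $\hat x$, and for all $x\in S$ under the last hypothesis.

By (a) and (2.1), either form of M-stationarity gives $\xi+\sum_\varphi\eta_\varphi=0$ with $\xi\in\partial f(\hat x)$ and $\eta_\varphi\in\operatorname{conv}\partial\varphi(\hat x)$. For the points $x$ just described, quasiconvexity gives $\langle\eta_\varphi,x-\hat x\rangle\le0$. Hence $\langle\xi,x-\hat x\rangle\ge0$, and pseudoconvexity gives $f(x)\ge f(\hat x)$. □

## 5. Conclusion

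For MPVCs with locally Lipschitz data, one quadratic penalty on one branch of the feasible set proves that local minimizers are M-stationary under NNAMCQ or calmness. The multipliers of the $H_i$ must stand inside the subdifferential, and the printed statements of [10] follow when the sign rule (3.8) holds. The argument also shows that the multipliers of the $G_i$ can be taken to be zero on $I_{00}$.

## References

[1] W. Achtziger and C. Kanzow, *Mathematical programs with vanishing constraints: optimality conditions and constraint qualifications*, Math. Program., *114* (2008), 69–99.

[2] M. Benko and H. Gfrerer, *An SQP method for mathematical programs with vanishing constraints with strong convergence properties*, arXiv:1611.08202 (2016).

[3] J. M. Borwein and Q. J. Zhu, *Techniques of Variational Analysis*, Springer, 2005.

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

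[5] F. Harder, *New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints*, arXiv:2109.01623 (2021).

[6] R. Henrion, A. Jourani, and J. Outrata, *On the calmness of a class of multifunctions*, SIAM J. Optim., *13* (2002), 603–618.

[7] T. Hoheisel and C. Kanzow, *Stationary conditions for mathematical programs with vanishing constraints using weak constraint qualifications*, J. Math. Anal. Appl., *337* (2008), 292–310.

[8] A. Khare and T. Nath, *Enhanced Fritz John stationarity, new constraint qualifications and local error bound for mathematical programs with vanishing constraints*, arXiv:1805.02186 (2018).

[9] E. J. McShane, *The Lagrange multiplier rule*, Amer. Math. Monthly, *80* (1973), 922–925.

[10] H. Mokhtavayi, A. Heydari, and N. Kanzi, *Necessary and sufficient conditions for M-stationarity of nonsmooth optimization problems with vanishing constraints*, Comput. Methods Differ. Equ., *9* (2021), 347–357.

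[11] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation II: Applications*, Springer, 2006.

[12] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[13] J. J. Ye and J. Zhang, *Enhanced Karush–Kuhn–Tucker condition and weaker constraint qualifications*, Math. Program., *139* (2013), 353–381.
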